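# Study of the Minimax Deviation of Sparse System Identification with ARMA Inputs and Its Attainment by Subband Adaptive Filtering

Claude

*Autonomous unpublished manuscript*

*Abstract*—A system with $M$ taps, at most $Q$ of them nonzero, is identified from $T$ consecutive outputs in white Gaussian noise of variance $\sigma^2$. The input is an autoregressive moving-average (ARMA) process of order $p$ with independent sub-Gaussian innovations. Let $\mathbf R_Q$ be its $Q\times Q$ autocorrelation matrix, and let $\kappa$ bound the ratio of its peak spectral density to $\lambda_{\min}(\mathbf R_Q)$. For $Q>p$, $M\ge C_pQ$ and $T\ge C_pQ(\log^4M+\log\kappa)$, we prove that the minimax squared deviation, at confidence level $1/2$, has order
$$\sigma^2\,\mathrm{tr}(\mathbf R_Q^{-1})\,\frac{\log(M/Q)}{T}.$$
The constants do not depend on the locations of the poles and zeros. A thresholded normalized subband adaptive filter with order $Q$ subbands attains this rate in one pass, up to a geometrically decaying transient, without knowing the spectrum. The analysis treats the true tapped delay line. We also show that, for a first-order moving-average input, large $Q$, $M\ge Q^5$ and sufficiently large $T$, fullband least squares with any nondecreasing penalty applied to each tap misses the rate by a factor of order $Q$.

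## 1. Introduction

Echo paths and multipath channels are long and sparse, and the signals that excite them are often strongly colored. The normalized subband adaptive filter (NSAF) [1] addresses the coloring, and zero attraction [2] exploits the sparsity. Choi [3] combined the two. Yu, Zhao, de Lamare and Lu [4] simplified that combination, made the penalty intensity adjustable, and modeled its mean-square deviation (MSD). A proximal version appears in [5].

The model in [4] treats the weights as Gaussian and independent of the regressors. Its explicit steady-state formulas also take the decimated subband inputs to be white. Three questions behind this line of work therefore remain. How accurately can a sparse system be identified with a given colored input? How many subbands are needed to whiten that input? Do subbands only accelerate convergence, or do they improve the attainable accuracy?

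For white inputs, restricted isometry theorems for Toeplitz matrices answer the first question [6], [7]. For correlated designs, the usual minimax bounds match when restricted eigenvalues are treated as constants [8]. The sample sizes in the time-series analysis of [9] grow polynomially with the spectral dynamic range.

Two results on ill-conditioned designs are closest to ours. Pathak and Ma [10] found the minimax rate for $T\ge M$, in the worst case over designs with a given smallest singular value, and showed that the Lasso can miss it. Kelner et al. [11] obtained prediction bounds free of the condition number for independent regressors whose precision matrix has small treewidth. That class includes autoregressive models, but a moving-average part generally makes the precision matrix dense. Neither result determines the deviation for a given ARMA spectrum.

This paper makes the following contributions.

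1) For each ARMA input, in the parameter range stated in the abstract, we determine the minimax squared deviation up to constants (Theorem 2). An unknown support costs a factor of order $\log(M/Q)$ over the Cramér–Rao bound $\sigma^2\mathrm{tr}(\mathbf R_Q^{-1})/T$ for $Q$ known adjacent taps.

2) We attain this rate with a sparsity-aware NSAF. A sufficiently selective fixed bank with order $p^2Q$ subbands whitens such inputs on all sparse vectors. The dynamic range enters only logarithmically, through the length of the analysis filters. The convergence bound also applies to nonrational spectra that are nearly constant on most subbands (Theorem 1).

3) For one first-order moving-average input, with large $Q$, $M\ge Q^5$ and large $T$, we show that no adjustment of a nondecreasing tapwise penalty makes fullband least squares optimal (Theorem 3). This covers global minimizers with the $l_1$, logarithmic and $l_0$ penalties. The related bound of Zhang, Wainwright and Jordan [12] concerns local minimizers and prediction error.

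Transforming the data before a sparse fit is a known idea [13], [14]. Our proofs also use the uncertainty principle of Donoho and Stark [15], the chaos inequality of [7], and the standard analysis of iterative thresholding [16], [17].

*Notation.* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\mathbf v\|_{(s)}$ is the Euclidean norm of the $s$ entries of $\mathbf v$ that are largest in magnitude. We write $V(\omega)=\sum_mv_me^{-jm\omega}$ and $\int f=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$. Frequency distances are measured on the circle. Constants $C,c$ depend at most on the sub-Gaussian constant $\alpha$ of Assumption 1. Constants $C_p,c_p$, and those hidden in $\lesssim$ and $\asymp$, may also depend on $p$.

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 proves the minimax law, Section 5 treats fullband penalties, and Section 6 concludes.

## 2. Sparsity-aware NSAF algorithms

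We observe $\mathbf u(n)=[u(n),\dots,u(n-M+1)]^T$ and
$$d(n)=\mathbf u^T(n)\mathbf w^o+\eta(n),\qquad n=1,\dots,T,\tag{1}$$
where $\mathbf w^o$ is $Q$-sparse and the taps are numbered $0,\dots,M-1$. Real analysis filters $H_0,\dots,H_{N-1}$ of length $L$ produce subband signals $u_i,d_i,\eta_i$. With $\mathbf u_i(k)=[u_i(kN),\dots,u_i(kN-M+1)]^T$, we have
$$d_i(kN)=\mathbf u_i^T(k)\mathbf w^o+\eta_i(kN),\qquad L\le kN\le T.\tag{2}$$
The multiband structure thus changes the regressors and leaves the sparse vector intact.

### 2.1 The existing update

The algorithms proposed in [4] have the form
$$\mathbf w\leftarrow\mathbf w+\mu\sum_{i=0}^{N-1}\frac{\big(d_i(kN)-\mathbf u_i^T(k)\mathbf w\big)\mathbf u_i(k)}{\|\mathbf u_i(k)\|^2}-\beta f(\mathbf w),\tag{3}$$
where $f$ is the gradient of the penalty and $\beta$ is its intensity.

### 2.2 Proposed algorithm

We group the decimated instants into frames and update once per frame. For a frame $\mathcal K$ of $J$ consecutive instants, define the peak power along the $i$th delay line by
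$$\nu_i=\max_{0\le m<M}\frac1J\sum_{k\in\mathcal K}u_i^2(kN-m).\tag{4}$$
Starting from $\mathbf w(0)=\mathbf 0$, the $r$th frame computes
$$\mathbf z=\mathbf w(r-1)+\frac1{NJ}\sum_{k\in\mathcal K}\sum_{i=0}^{N-1}\frac{\big(d_i(kN)-\mathbf u_i^T(k)\mathbf w(r-1)\big)\mathbf u_i(k)}{\nu_i},\tag{5}$$
$$w_m(r)=\mathrm{sgn}(z_m)\max\{|z_m|-\beta(r),0\}.\tag{6}$$
Terms with $\nu_i=0$ are omitted. The intensity $\beta(r)$ is the $2Q$th largest of the magnitudes $|z_m|$, a type of rule used in [17]. It needs neither $\sigma$ nor $\|\mathbf w^o\|_1$.

**Remark 1:** The cost is $O(M+NL)$ operations per fullband sample, as for (3). Because (4) takes a maximum over taps, the contribution of every subband has a deterministic bound. This controls subbands containing a sharp resonance, whose sample power need not concentrate.

## 3. Performance analysis

**Assumption 1:** The input is obtained by passing independent variables $\xi(n)$, $n\in\mathbb Z$, through a real filter $G$. These variables have zero mean and unit variance, and $Ee^{t\xi(n)}\le e^{\alpha^2t^2/2}$ for all $t$. The spectrum $S=|G|^2$ is bounded and positive almost everywhere.

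**Assumption 2:** The noise is white Gaussian with variance $\sigma^2>0$ and is independent of the input.

Put $I_i=\{\omega:i\pi/N\le|\omega|\le(i+1)\pi/N\}$ and $I_i^*=I_{i-1}\cup I_i\cup I_{i+1}$, with $I_{-1}=I_N=\emptyset$.

**Assumption 3:** The bank satisfies $\int|H_i|^2=1$ and $\sum_i|H_i|^2=N$. Moreover, $|H_i|^2\le\gamma\le1/4$ outside $I_i^*$.

Appendix A constructs such a bank with $L\le4N\lceil\log_4(4N/\gamma)\rceil$.

Fix $\varepsilon=1/40$. Call subband $i$ *flat* if $\sup_{I_i^*}S\le(1+\varepsilon)\inf_{I_i^*}S$, and *rough* otherwise. Let $N_{\rm ro}$ be the number of rough subbands. Define the median level of each subband and the noise gain by
$$s_i=\max\Big\{s:\int|H_i|^2\,1_{\{S\ge s\}}\ge\tfrac12\Big\},\qquad\Lambda=\frac1N\sum_i\frac1{s_i}.\tag{7}$$
Since $\gamma<1/2$, the level $s_i$ lies between $\inf_{I_i^*}S$ and $\sup_{I_i^*}S$. In this section we require
$$240\,Q\max\{1,N_{\rm ro}\}\le N\le M,\qquad\gamma\le\frac{\varepsilon\min_is_i}{N\sup S}.\tag{8}$$
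In particular, $\gamma\le\varepsilon/N$.

Let $\tilde{\mathbf w}(r)=\mathbf w(r)-\mathbf w^o$. Equations (2) and (5) give
$$\mathbf z-\mathbf w^o=(\mathbf I-\mathbf A)\tilde{\mathbf w}(r-1)+\mathbf B,\tag{9}$$
where, with sums over the current frame,
$$\mathbf A=\frac1{NJ}\sum_{i,k}\frac{\mathbf u_i(k)\mathbf u_i^T(k)}{\nu_i},\qquad\mathbf B=\frac1{NJ}\sum_{i,k}\frac{\eta_i(kN)\mathbf u_i(k)}{\nu_i}.$$

### 3.1 Whitening on sparse vectors

**Lemma 1:** Suppose that $|F_i|^2\le2N$ on $I_i^*$ and $|F_i|^2\le1/N$ elsewhere. Then every finite real array $(c_{ik})$ satisfies
$$\int\Big|\sum_{i,k}c_{ik}F_i(\omega)e^{jkN\omega}\Big|^2\le36\sum_{i,k}c_{ik}^2.$$
Hence, if unit-variance white noise is filtered by the $F_i$ and decimated by $N$, the joint covariance matrix of the outputs has norm at most $36$.

*Proof.* The function $c_i(\omega)=\sum_kc_{ik}e^{jkN\omega}$ has period $2\pi/N$, and four periods cover $I_i^*$. Thus $\int_{I_i^*}|c_i|^2\le(4/N)\sum_kc_{ik}^2$.

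Almost every frequency lies in at most three of the sets $I_i^*$. The sum of the in-band parts therefore has squared norm at most $3\cdot2N\cdot(4/N)\sum c_{ik}^2$. By Cauchy–Schwarz, the sum of the remaining parts has squared norm at most $\sum c_{ik}^2$. Finally, $(\sqrt{24}+1)^2<36$. ∎

**Lemma 2:** Let Assumptions 1 and 3 and conditions (8) hold. Let $J\ge C_0\log^4M$, where $C_0$ is a sufficiently large constant. With probability at least $1-M^{-10}$, we have $\nu_i\ge s_i/4$ for all $i$, and
$$\big|\mathbf v^T\mathbf A\mathbf v-\|\mathbf v\|^2\big|\le\tfrac14\|\mathbf v\|^2\quad\text{for all $6Q$-sparse }\mathbf v.\tag{10}$$

*Proof.* We use the two concentration inequalities stated in Appendix B.

*Step 1: the normalizers.* Write $(u_i(kN)/\sqrt{s_i})_{k\in\mathcal K}=\boldsymbol\Gamma\boldsymbol\xi$. Since $S/s_i\ge1_{\{S\ge s_i\}}$, the matrix $\boldsymbol\Gamma\boldsymbol\Gamma^T$ dominates the covariance matrix associated with the filter $H_i1_{\{S\ge s_i\}}$. That matrix has trace at least $J/2$ by (7), and norm at most $36$ by Lemma 1.

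Let $\boldsymbol\Gamma'$ be $\boldsymbol\Gamma$ with its singular values truncated at $6$. Monotonicity of eigenvalues gives $\|\boldsymbol\Gamma'\|_F^2\ge J/2$. Also $\|\boldsymbol\Gamma\boldsymbol\xi\|\ge\|\boldsymbol\Gamma'\boldsymbol\xi\|$. By (B1), $\nu_i\ge s_i/4$ except with probability $2e^{-cJ}$.

For a flat subband, $|S/s_i-1|\le\varepsilon$ on $I_i^*$. Outside $I_i^*$, both $|H_i|^2$ and $|H_i|^2S/s_i$ are at most $\varepsilon/N$. Hence
$$|H_i|^2\,|S/s_i-1|\le\varepsilon|H_i|^2+\varepsilon/N,\tag{11}$$
and Lemma 1 applies to $F_i=H_iG/\sqrt{s_i}$. By (11), the variance of $u_i/\sqrt{s_i}$ is within $2\varepsilon$ of $1$. Applying (B1) to every tap gives
$$|\nu_i/s_i-1|\le3\varepsilon\quad\text{for all flat }i,\tag{12}$$
except with probability $2NMe^{-cJ}$.

*Step 2: the flat subbands.* For a $6Q$-sparse unit vector $\mathbf v$, put
$$Y(\mathbf v)=\frac1{NJ}\sum_{i\ \rm flat}\sum_k\frac{(\mathbf v^T\mathbf u_i(k))^2}{s_i}=\|\boldsymbol\Gamma_{\mathbf v}\boldsymbol\xi\|^2,$$
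where $\boldsymbol\Gamma_{\mathbf v}$ is linear in $\mathbf v$. By (11), $EY(\mathbf v)$ is within $2\varepsilon$ of
$$\frac1N\sum_{i\ \rm flat}\int|V|^2|H_i|^2=1-\frac1N\sum_{i\ \rm rough}\int|V|^2|H_i|^2.$$
A sparse vector cannot concentrate its spectrum in a few subbands, because $|V|^2\le\|\mathbf v\|_1^2\le6Q$. The subtracted term is therefore at most $6QN_{\rm ro}/N\le\varepsilon$. Thus $|EY(\mathbf v)-1|\le3\varepsilon$.

For every vector $\mathbf v$, Lemma 1 gives $\|\boldsymbol\Gamma_{\mathbf v}\|\le6\sup|V|/\sqrt{NJ}$. Together with (B3), this shows that the family indexed by $6Q$-sparse unit vectors has
$$d_F\le2,\qquad d_{\rm op}\le J^{-1/2},\qquad\gamma_2\le CJ^{-1/2}\log^2M.$$
For large $C_0$, (B2) yields $\sup_{\mathbf v}|Y(\mathbf v)-1|\le4\varepsilon$, except with probability $2e^{-cJ}$.

*Step 3: the rough subbands.* By (4) and Minkowski's inequality,
$$\frac1J\sum_k(\mathbf v^T\mathbf u_i(k))^2\le\|\mathbf v\|_1^2\nu_i.$$
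The rough subbands therefore contribute between $0$ and $6QN_{\rm ro}/N\le\varepsilon$ to $\mathbf v^T\mathbf A\mathbf v$. Using (12), we obtain
$$\frac34<\frac{1-4\varepsilon}{1+3\varepsilon}\le\mathbf v^T\mathbf A\mathbf v\le\frac{1+4\varepsilon}{1-3\varepsilon}+\varepsilon<\frac54.$$
Since $N\le M$, the failure probabilities sum to at most $M^{-10}$ for large $C_0$. ∎

### 3.2 Transient and steady-state behavior

Define $\mathrm{MSD}(r)=E_\eta\|\tilde{\mathbf w}(r)\|^2$, the average over the noise for a given input record.

**Theorem 1:** Let Assumptions 1–3 and conditions (8) hold. Use $K$ frames of lengths $J_r\ge C_0\log^4M$. Outside a set of inputs of probability at most $KM^{-10}$, every $Q$-sparse $\mathbf w^o$ satisfies
$$\sqrt{\mathrm{MSD}(r)}\le\frac12\sqrt{\mathrm{MSD}(r-1)}+84\,\sigma\sqrt{\frac{Q\Lambda\log(M/Q)}{NJ_r}},\qquad1\le r\le K.\tag{13}$$
For a constant frame length $J$, it follows that
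$$\mathrm{MSD}(r)\le2\cdot4^{-r}\|\mathbf w^o\|^2+C\sigma^2\frac{Q\Lambda\log(M/Q)}{NJ}.$$

*Proof.* Work on the event that Lemma 2 holds in every frame, and put $\mathbf e=\mathbf z-\mathbf w^o$.

At least $Q$ of the $2Q$ largest entries of $\mathbf z$ lie outside the support of $\mathbf w^o$. Hence $\sqrt Q\,\beta(r)\le\|\mathbf e\|_{(3Q)}$. On the support, $|\tilde w_m(r)|\le|e_m|+\beta(r)$. Off the support, $|\tilde w_m(r)|\le|e_m|$, and fewer than $2Q$ of these entries are nonzero. Thus $\tilde{\mathbf w}(r)$ is $3Q$-sparse and $\|\tilde{\mathbf w}(r)\|\le2\|\mathbf e\|_{(3Q)}$.

By (10), every principal submatrix of $\mathbf I-\mathbf A$ of size $6Q$ has norm at most $1/4$. Equation (9) now gives
$$\|\tilde{\mathbf w}(r)\|\le\tfrac12\|\tilde{\mathbf w}(r-1)\|+2\|\mathbf B\|_{(3Q)}.\tag{14}$$
This holds for every noise realization, whatever the dependence between weights and regressors.

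Given the input, each $B_m$ is a centered Gaussian variable. Lemma 1 with $F_i=H_i$ bounds its variance by
$$\frac{36\sigma^2}{(NJ)^2}\sum_{i,k}\frac{u_i^2(kN-m)}{\nu_i^2}\le\frac{36\sigma^2}{N^2J}\sum_i\frac1{\nu_i}\le\frac{144\sigma^2\Lambda}{NJ}=:\sigma_B^2.$$
Two applications of Jensen's inequality give
$$\exp\Big(\frac{E_\eta\|\mathbf B\|_{(3Q)}^2}{12Q\sigma_B^2}\Big)\le\frac1{3Q}\sum_mE_\eta e^{B_m^2/(4\sigma_B^2)}\le\frac{\sqrt2M}{3Q}.$$
Therefore
$$E_\eta\|\mathbf B\|_{(3Q)}^2\le12Q\sigma_B^2\log(M/Q).\tag{15}$$
Minkowski's inequality applied to (14) proves (13), and iteration proves the last claim. ∎

**Remark 2:** Theorem 1 does not require a rational spectrum. If $\log S$ has total variation $W$ on $[0,\pi]$, then $N_{\rm ro}\le3W/\log(1+\varepsilon)$. Order $Q(1+W)$ sufficiently selective subbands then suffice.

## 4. Minimax deviation for ARMA inputs

An input satisfying Assumption 1 is ARMA of order at most $p\ge1$ if
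$$S(\omega)=|b(e^{j\omega})|^2/|a(e^{j\omega})|^2,$$
where $a,b$ are nonzero real polynomials of degree at most $p$ and $a$ has no zero on the unit circle. Poles may be arbitrarily close to the circle, and zeros may lie on it.

Let $\mathbf R_\ell$ be the $\ell\times\ell$ autocorrelation matrix, and put
$$D_Q=\max_{p<\ell\le Q}\frac Q\ell\|\mathbf R_\ell^{-1}\|.$$
The quantity $Q\Lambda$ governs the algorithm, while $D_Q$ will govern the lower bound. The next lemma, proved in Appendix C, shows that they have the same order.

**Lemma 3:** Let the input be ARMA of order at most $p$. Let $Q>p$ and $N=10^6p^2Q$, and let Assumption 3 hold. Then $240Q\max\{1,N_{\rm ro}\}\le N$, and
$$Q\Lambda\asymp D_Q\asymp\mathrm{tr}(\mathbf R_Q^{-1}),\qquad\max_i\frac1{s_i}\lesssim\|\mathbf R_Q^{-1}\|.\tag{16}$$

Let $\mathcal M$ be the infimum of the numbers $\delta$ for which some estimator satisfies $P\{\|\hat{\mathbf w}-\mathbf w^o\|^2\le\delta\}\ge1/2$ for every $Q$-sparse $\mathbf w^o$. Estimators may know $\sigma$ and the law of the input.

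**Theorem 2:** Let Assumptions 1 and 2 hold, with an ARMA input of order at most $p$. Let $Q>p$, $M\ge C_pQ$ and $\kappa\ge\|\mathbf R_Q^{-1}\|\sup S$. Put
$$\Delta=\sigma^2\,\mathrm{tr}(\mathbf R_Q^{-1})\,\frac{\log(M/Q)}T.$$

(a) Let $K\ge1$ and $T\ge C_pQ(K\log^4M+\log\kappa)$. A bank and $K$ disjoint frames can be chosen from $p,\alpha,Q,M,T,K,\kappa$ alone with the following property. Outside a set of inputs of probability at most $KM^{-10}$, algorithm (4)–(6) satisfies
$$\mathrm{MSD}(K)\le2\cdot4^{-K}\|\mathbf w^o\|^2+C_p\Delta$$
for every $Q$-sparse $\mathbf w^o$.

(b) For every $T$ and every estimator, some $Q$-sparse $\mathbf w^o$ satisfies
$$P\{\|\hat{\mathbf w}-\mathbf w^o\|^2\ge c_p\Delta\}>1/2.$$

(c) If $T\ge C_pQ(\log^4M+\log\kappa)$, then $\mathcal M\asymp\Delta$.

*Proof of (a).* Take $N=10^6p^2Q$ and $\gamma=c_p/(Q\kappa)$. By Lemma 3, conditions (8) hold for small enough $c_p$. Appendix A gives $L\lesssim Q\log(Q\kappa)$. Choose
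$$J_r=\lceil C_0\log^4M\rceil+\lceil2^{r-K}T/(4N)\rceil.$$
The hypothesis on $T$ ensures $L+N+N\sum_rJ_r\le T$, so the frames fit in the record. Iterating (13) gives
$$\sqrt{\mathrm{MSD}(K)}\le2^{-K}\|\mathbf w^o\|+168\,\sigma\sqrt{\frac{Q\Lambda\log(M/Q)}T}\,\sum_{r\le K}2^{-(K-r)/2}.$$
Now apply (16).

*Proof of (b).* Let $\ell$ attain the maximum in $D_Q$. Let $\mathbf v$ be a unit eigenvector of $\mathbf R_\ell$ for its smallest eigenvalue $\lambda_\ell$. Put $q=\lfloor Q/\ell\rfloor$ and $n_0=\lfloor M/Q\rfloor$. We may assume $n_0\ge1024$.

The $M$ taps contain $q$ disjoint groups, each made of $n_0$ disjoint slots of $\ell$ adjacent taps. Independently in each group, choose a uniformly random slot and sign, and place $\pm\rho\mathbf v$ in that slot, where
$$\rho^2=\frac{\sigma^2\log(n_0/2)}{8T\lambda_\ell}.$$
The resulting $\mathbf w^o$ is $Q$-sparse and independent of the input.

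The mutual information $\mathcal I$ between $\mathbf w^o$ and the data is at most the mean Kullback–Leibler divergence from the model $\mathbf w^o=\mathbf 0$. The random signs cancel the cross terms between groups, so
$$\mathcal I\le\frac{T\,E\{\mathbf w^{oT}\mathbf R_M\mathbf w^o\}}{2\sigma^2}=\frac{Tq\rho^2\lambda_\ell}{2\sigma^2}=\frac q{16}\log\frac{n_0}2.$$

In each group, decode $\hat{\mathbf w}$ to the nearest of the $2n_0$ candidates. Distinct candidates are at least $\sqrt2\rho$ apart, so a wrong decision costs at least $\rho^2/2$ in squared deviation. If $\|\hat{\mathbf w}-\mathbf w^o\|^2<q\rho^2/4$, more than half of the decisions are therefore correct.

For data independent of $\mathbf w^o$, that many correct decisions would have probability at most $2^q(2n_0)^{-q/2}=(n_0/2)^{-q/2}$. By Fano's inequality, their actual probability is at most
$$\frac{\mathcal I+\log2}{(q/2)\log(n_0/2)}\le\frac18+\frac29<\frac12.$$
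Since $q/\lambda_\ell\ge D_Q/2$, Lemma 3 gives $q\rho^2/4\gtrsim\Delta$. Some realization of $\mathbf w^o$ thus has the stated property.

*Proof of (c).* The lower bound follows from (b). For the upper bound, take $K=1$ in (a) and repeat the update on that one frame. By (15), (16) and Markov's inequality, with probability above $1/2$ both (10) and $\|\mathbf B\|_{(3Q)}^2\lesssim\Delta$ hold. Then (14) gives
$$\|\tilde{\mathbf w}(r)\|\le2^{-r}\|\mathbf w^o\|+4\|\mathbf B\|_{(3Q)},\qquad\|\mathbf w^o\|\le2\|\mathbf w(1)\|+4\|\mathbf B\|_{(3Q)}.$$
Stopping at the first $r\ge1$ with $2^{-r}\|\mathbf w(1)\|\le\sqrt\Delta$ yields $\|\tilde{\mathbf w}(r)\|^2\lesssim\Delta$. ∎

**Remark 3:** For $u(n)=\varrho u(n-1)+\xi(n)$ with $|\varrho|<1$, we have $\mathrm{tr}(\mathbf R_Q^{-1})=2+(Q-2)(1+\varrho^2)$. The minimax rate is then $\sigma^2Q\log(M/Q)/T$, uniformly in the pole. It holds from $T\ge CQ\big(\log^4M+\log\frac1{1-|\varrho|}\big)$, which can be far below $M$.

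## 5. Limits of adjustable fullband penalties

Consider the input
$$u(n)=\xi(n)-\xi(n-1),\tag{17}$$
with standard Gaussian $\xi$. Here $\mathrm{tr}(\mathbf R_Q^{-1})=Q(Q+2)/6$. For $M\ge Q^5$, the optimal rate is therefore $\Delta\asymp\sigma^2Q^2\log M/T$.

**Theorem 3:** There are absolute constants $c>0$ and $Q_0$ with the following property. Let the input be (17), let Assumption 2 hold, and let $Q\ge Q_0$ and $M\ge Q^5$. For all sufficiently large $T$, there is a $Q$-sparse $\mathbf w^o$ for which the following holds with probability at least $0.9$. Simultaneously for all nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$, every global minimizer $\hat{\mathbf w}$ of
$$\sum_{n=1}^T\big(d(n)-\mathbf u^T(n)\mathbf w\big)^2+\sum_m\varphi(|w_m|)\tag{18}$$
satisfies $\|\hat{\mathbf w}-\mathbf w^o\|^2\ge c\,\sigma^2Q^3\log M/T$.

Because the statement is simultaneous in $\varphi$, the shape and intensity of the penalty may depend on the data and even on $\mathbf w^o$.

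*Proof.* Put $\mathbf x=\sqrt T\mathbf w/\sigma$, define $\mathbf x^o$ likewise, and let $\mathbf v=\mathbf x-\mathbf x^o$. After rescaling $\varphi$ and dropping a constant, (18) is proportional to
$$\mathbf v^T\hat{\mathbf R}\mathbf v-2\mathbf g^T\mathbf v+\sum_m\varphi(|x_m|),$$
where
$$\hat{\mathbf R}=\frac1T\sum_n\mathbf u(n)\mathbf u^T(n),\qquad\mathbf g=\frac1{\sigma\sqrt T}\sum_n\eta(n)\mathbf u(n).$$
Write $\mathbf R=\mathbf R_M$. Extending vectors by zeros, we have $\mathbf x^T\mathbf R\mathbf x=\sum_{m\in\mathbb Z}(x_{m+1}-x_m)^2$.

As $T\to\infty$, $\hat{\mathbf R}\to\mathbf R$ in probability and $\mathbf g\to\mathcal N(\mathbf 0,\mathbf R)$ in law. Let $\lambda=\sqrt{\log M}$, and let $\mathbf g'$ consist of the first $2Q$ entries of $\mathbf g$. For large $Q_0$ and $T$, the following hold together with probability at least $0.9$:

(i) $\|\hat{\mathbf R}-\mathbf R\|\le Q^{-2}$.

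(ii) $\mathbf g'^T\mathbf R_{2Q}^{-1}\mathbf g'<3Q$.

(iii) More than $M^{2/3}$ indices $m\ge Q$ have $|g_m|>\lambda$.

Indeed, the limit law in (ii) is $\chi^2_{2Q}$. For (iii), the even-indexed entries of the limit are independent $\mathcal N(0,2)$ variables, and each exceeds $\lambda$ in magnitude with probability $M^{-1/4-o(1)}$.

Let $\tau=Q\lambda/100$. Set $x_m^o=\tau\sin\frac{\pi(m+1)}{Q+1}$ for $0\le m<Q$, and $x_m^o=0$ otherwise. This is an eigenvector of $\mathbf R_Q$ with eigenvalue at most $\pi^2/Q^2$, so $\mathbf x^{oT}\mathbf R\mathbf x^o\le10\tau^2/Q$.

Suppose that some minimizer has $\|\mathbf v\|^2\le Q\tau^2/64$. Then $\|\mathbf x\|^2\le2Q\tau^2$. At least $Q/2$ entries of $\mathbf x^o$ are at least $\tau/2$, so at least $Q/4$ of the first $Q$ entries of $\mathbf x$ are at least $\tau/4$. We derive two incompatible bounds on $\varphi(\tau/4)$.

*Step 1: retaining the true taps forces a small penalty.* Define
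$$\psi_m=\min\{1,\max\{0,2-m/Q\}\},\qquad\chi_m=\psi_m^2,\qquad y_m=\chi_mx_m.$$
Replacing $\mathbf x$ by $\mathbf x-\mathbf y$ lowers the penalty by at least $(Q/4)\varphi(\tau/4)$. Optimality and (i) give
$$\frac Q4\varphi(\tau/4)\le\mathbf y^T\mathbf R\mathbf y-2\mathbf y^T\mathbf R\mathbf x+2\mathbf y^T\mathbf R\mathbf x^o+2\mathbf g^T\mathbf y+\frac{3\tau^2}Q.\tag{19}$$

We bound the second term by a cutoff argument of Caccioppoli type. On an edge $(m,m+1)$, let $\nabla$ denote the difference and a bar the average. Then $\nabla y=\bar\chi\nabla x+t$, where $t=\bar x\nabla\chi$ satisfies $t^2\le4\bar\chi\bar x^2/Q^2$. If $\bar\chi>0$,
$$2\nabla y\nabla x=\frac{2\nabla y(\nabla y-t)}{\bar\chi}\ge\frac{\frac32(\nabla y)^2-2t^2}{\bar\chi}\ge\frac32(\nabla y)^2-\frac{8\bar x^2}{Q^2}.$$
If $\bar\chi=0$, then $\nabla y=0$ and the resulting inequality still holds. Summing over edges yields
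$$2\mathbf y^T\mathbf R\mathbf x\ge\tfrac32\mathbf y^T\mathbf R\mathbf y-16\tau^2/Q.$$

The vector $\mathbf y$ is supported on the first $2Q$ taps. Cauchy–Schwarz and (ii) therefore give
$$2\mathbf y^T\mathbf R\mathbf x^o\le\tfrac14\mathbf y^T\mathbf R\mathbf y+40\tau^2/Q,\qquad2\mathbf g^T\mathbf y\le\tfrac14\mathbf y^T\mathbf R\mathbf y+12Q.$$
Substituting into (19), we obtain for large $M$
$$\varphi(\tau/4)\le0.0236\lambda^2+48<\lambda^2/16.\tag{20}$$

*Step 2: rejecting the false taps forces a large penalty.* Since $\|\hat{\mathbf R}\|\le5$, at most $356\|\mathbf v\|^2/\lambda^2\le Q^3\le M^{2/3}$ indices have $|v_m|>\lambda/16$ or $|(\hat{\mathbf R}\mathbf v)_m|>\lambda/2$. By (iii), some $m\ge Q$ thus satisfies
$$|x_m|\le\lambda/16,\qquad|g_m-(\hat{\mathbf R}\mathbf v)_m|\ge\lambda/2.$$
Move $x_m$ by $\lambda/8$ in the direction of descent. Since $\hat R_{mm}\le3$, the quadratic part falls by at least $5\lambda^2/64$. The new magnitude is at most $3\lambda/16\le\tau/4$, so the penalty rises by at most $\varphi(\tau/4)$.

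Optimality gives $\varphi(\tau/4)\ge5\lambda^2/64$, which contradicts (20). Hence $\|\mathbf v\|^2>Q\tau^2/64=cQ^3\log M$. ∎

For the system in this proof, Theorem 2(a) with $K=\lceil\log_2Q\rceil$ gives $\mathrm{MSD}(K)\le C\sigma^2Q^2\log M/T$. The subband algorithm is thus more accurate, by a factor of order $Q$, than even exhaustive $l_0$-penalized fullband least squares.

## 6. Conclusions

For ARMA inputs of fixed order, in the range of Theorem 2, the input spectrum affects the order of the minimax deviation only through $\mathrm{tr}(\mathbf R_Q^{-1})$. A thresholded NSAF attains this order with a number of subbands proportional to the sparsity. Theorem 3 shows that subband normalization can improve accuracy in a way that no nondecreasing tapwise penalty on the fullband least-squares cost reproduces.

These are order-of-magnitude results with large, unoptimized constants. The algorithm needs $Q$ and bounds on $p$, $\alpha$ and $\kappa$. The guarantees concern the frame-based update (4)–(6), and no optimality is claimed for (3).

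## Appendix A: Construction of the analysis bank

Let $D(\omega)=\frac1{4N}\sum_{n=0}^{4N-1}e^{-jn\omega}$, $l=\lceil\log_4(4N/\gamma)\rceil$, and $\Phi=|D|^{2l}/\int|D|^{2l}$.

We have $|D|\ge2/\pi$ for $|\omega|\le\pi/(4N)$, and $|D|\le1/4$ for $|\omega|\ge\pi/N$. On the latter set, therefore, $\Phi\le4N(\pi/8)^{2l}\le\gamma$. Define
$$P_i(\omega)=\frac N{2\pi}\int_{I_i}\Phi(\omega-\theta)\,d\theta.$$
Each $P_i$ is an even, nonnegative trigonometric polynomial of degree less than $4Nl$. Moreover, $\int P_i=1$, $\sum_iP_i=N$, and $P_i\le\gamma$ outside $I_i^*$. The Fejér–Riesz theorem gives real filters of length at most $4Nl$ with $|H_i|^2=P_i$.

## Appendix B: Concentration inequalities

Let $\boldsymbol\xi$ be as in Assumption 1. If $\boldsymbol\Gamma$ has at most $J$ rows and $\|\boldsymbol\Gamma\|\le6$, the Hanson–Wright inequality [18] gives
$$P\big\{\big|\|\boldsymbol\Gamma\boldsymbol\xi\|^2-\|\boldsymbol\Gamma\|_F^2\big|>\varepsilon J\big\}\le2e^{-cJ}.\tag{B1}$$

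For a family of matrices, let $d_F$ and $d_{\rm op}$ be its radii in the Frobenius and operator norms. Let $\gamma_2$ be its Talagrand functional in the operator norm, and put $E_0=\gamma_2(\gamma_2+d_F)+d_Fd_{\rm op}$. Theorem 3.1 of [7] states that
$$P\Big\{\sup_{\boldsymbol\Gamma}\big|\|\boldsymbol\Gamma\boldsymbol\xi\|^2-\|\boldsymbol\Gamma\|_F^2\big|>CE_0+t\Big\}\le2\exp\Big(-c\min\Big\{\frac{t^2}{d_{\rm op}^2(\gamma_2+d_F)^2},\frac t{d_{\rm op}^2}\Big\}\Big).\tag{B2}$$

Our matrices may have infinitely many columns. Truncating the columns increases none of these parameters. Each family we use is bounded in a finite-dimensional space of Hilbert–Schmidt matrices, so the truncated suprema converge in probability. Both inequalities therefore carry over.

For $s\le M$, the $s$-sparse unit vectors with the norm $\sup_\omega|V(\omega)|$ satisfy
$$\gamma_2\le C\sqrt s\log^2M.\tag{B3}$$
This is the entropy estimate of [7, Section 4], which we recall. By Bernstein's inequality, the norm is at most twice the maximum over $8M$ equispaced frequencies. Maurey's empirical method then bounds the log covering number at radius $t\le\sqrt s$ by $Cst^{-2}\log^2M$. A volume argument bounds it by $s\log M+s\log(1+2\sqrt s/t)$. Dudley's integral, with the second bound for $t\le1$ and the first for $1\le t\le\sqrt s$, gives (B3).

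## Appendix C: Proof of Lemma 3

Reflecting a root in the unit circle changes $S$ only by a constant factor, and the claims are invariant under scaling of $S$. We may therefore take $a$ and $b$ monic, with nonzero roots in the closed unit disk. Let $\Theta$ consist of $0$ and the arguments of these roots. It is symmetric and has at most $2p+1$ points.

*Step 1: few subbands are rough.* For a root $\zeta=\varrho e^{j\theta}$ and $x=|\omega-\theta|$,
$$\Big|\frac d{d\omega}\log|e^{j\omega}-\zeta|^2\Big|=\frac{2\varrho\sin x}{(1-\varrho)^2+2\varrho(1-\cos x)}\le\cot\frac x2\le\frac2x.$$
Hence $|(\log S)'|\le4p/\mathrm{dist}(\omega,\Theta)$.

If $\mathrm{dist}(I_i^*,\Theta)\ge500p\pi/N$, the even function $\log S$ varies by at most $0.024<\log(1+\varepsilon)$ on $I_i^*$. Consequently,
$$N_{\rm ro}\le(2p+1)(1000p+4)\le3012p^2,$$
which proves the first claim.

*Step 2: a smoothed inverse spectrum.* For $t>0$, put
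$$a_t(\omega)=\prod_{a(\zeta)=0}\max\{|e^{j\omega}-\zeta|,t\}^2,$$
counting multiplicities. Define $b_t$ likewise, and let $f_t=a_t/b_t$. These functions are even. The triangle inequality gives
$$|a(e^{j\omega})|^2\le a_t(\omega)\le a_t(\theta)(1+|\omega-\theta|/t)^{2p}.\tag{C1}$$
Every root satisfies $|e^{j\omega}-\zeta|\ge\mathrm{dist}(\omega,\Theta)/\pi$, so
$$|a(e^{j\omega})|^2\gtrsim a_t(\omega)\quad\text{when }\mathrm{dist}(\omega,\Theta)\ge t/(8p).\tag{C2}$$
Both statements also hold for $b$. Moreover, $f_t(\omega)$ changes by a bounded factor when $t$ changes by a bounded factor or $\omega$ moves by $O(t)$. We call this property stability.

*Step 3: the median levels.* The probability measure $|H_i|^2d\omega/(2\pi)$ gives mass at most $1/4$ to the complement of $I_i^*$. Since $|H_i|^2\le N$, it also gives mass less than $1/4$ to the points within $1/(8pN)$ of $\Theta$.

On the remaining set, whose mass is at least $1/2$, (C1) and (C2) give $S\gtrsim1/f_{1/N}$. Stability and $N\asymp Q$ then imply $1/s_i\lesssim f_{1/Q}(\omega)$ for every $\omega\in I_i$. Hence
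$$\Lambda\lesssim\int f_{1/Q},\qquad\max_i\frac1{s_i}\lesssim\sup f_{1/Q}.\tag{C3}$$

*Step 4: short test vectors.* Fix $\ell>p$ and any frequency $\theta$. Put $t=1/\ell$, $m=\lfloor\ell/(p+1)\rfloor$, and
$$D(\omega)=\Big(\frac1m\sum_{n=0}^{m-1}e^{jn(\omega-\theta)}\Big)^{p+1}.$$
Then $|D|^2\lesssim(1+|\omega-\theta|/t)^{-2p-2}$ everywhere, and $|D|^2\gtrsim1$ for $|\omega-\theta|\le t$.

The product $aD$ is a polynomial in $e^{j\omega}$ of degree less than $\ell$. By (C1),
$$\int|aD|^2S=\int|bD|^2\lesssim t\,b_t(\theta).$$
More than half of the arc $|\omega-\theta|\le t$ lies at distance at least $t/(8p)$ from $\Theta$. Thus (C1) and (C2) give $\int|aD|^2\gtrsim t\,a_t(\theta)$. Taking the Rayleigh quotient, we obtain
$$\sup f_{1/\ell}\lesssim\|\mathbf R_\ell^{-1}\|.\tag{C4}$$
With (C3), this proves the last inequality in (16).

For each $t\in[1/Q,\pi]$ there is an integer $\ell\in(p,Q]$ with $\ell\asymp1/t$. Stability and (C4) therefore give
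$$t\sup f_t\lesssim D_Q/Q,\qquad1/Q\le t\le\pi.\tag{C5}$$

*Step 5: summing over scales.* Given $\omega$, let $\theta$ be a nearest point of $\Theta$, and put $t=\max\{|\omega-\theta|,1/Q\}$. All roots are at distance at least $|\omega-\theta|/\pi$ from $e^{j\omega}$. Hence $f_{1/Q}(\omega)\asymp f_t(\omega)\asymp f_t(\theta)$, and
$$\int f_{1/Q}\lesssim\sum_{\theta\in\Theta}\Big(\frac{f_{1/Q}(\theta)}Q+\int_{1/Q}^\pi f_t(\theta)\,dt\Big).$$

On each of at most $2p+1$ intervals, $t\mapsto f_t(\theta)$ is a constant times $t^{2k}$ for an integer $k$. The exponent is even, so it is never $-1$, and an antiderivative is $tf_t(\theta)/(2k+1)$. By (C5), each interval contributes $\lesssim D_Q/Q$. Together with (C3), this proves $Q\Lambda\lesssim D_Q$.

*Step 6: the trace.* By the Schur complement formula, each contiguous $\ell\times\ell$ diagonal block of $\mathbf R_Q^{-1}$ dominates $\mathbf R_\ell^{-1}$. There are at least $Q/(2\ell)$ disjoint blocks, so $D_Q\le2\,\mathrm{tr}(\mathbf R_Q^{-1})$.

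Let $\Omega$ be the union of the sets $I_i$ over flat subbands, and let $\mathbf T[f]$ denote the $Q\times Q$ Toeplitz matrix with symbol $f$. The complement of $\Omega$ has normalized measure $N_{\rm ro}/N\le1/(2Q)$. Since $|V|^2\le Q\|\mathbf v\|^2$ for vectors of length $Q$, we have $\mathbf T[1_\Omega]\succeq\mathbf I/2$.

The block matrix
$$\begin{bmatrix}\mathbf R_Q&\mathbf T[1_\Omega]\\ \mathbf T[1_\Omega]&\mathbf T[1_\Omega/S]\end{bmatrix}$$
is positive semidefinite, because its $2\times2$ symbol is. Thus $\mathbf T[1_\Omega]\mathbf R_Q^{-1}\mathbf T[1_\Omega]\preceq\mathbf T[1_\Omega/S]$. Taking traces gives
$$\tfrac14\mathrm{tr}(\mathbf R_Q^{-1})\le Q\int\frac{1_\Omega}S\le(1+\varepsilon)Q\Lambda.$$
We have shown $Q\Lambda\lesssim D_Q\lesssim\mathrm{tr}(\mathbf R_Q^{-1})\lesssim Q\Lambda$, which completes the proof. ∎
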